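# Learning Deterministic Communicating Automata in Polynomial Time from MSCs with Crashes and Message Loss

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bollig, Katoen, Kern, and Leucker learn communicating finite-state machines (CFMs) from message sequence charts (MSCs). Their method needs a channel bound, and its cost is exponential in that bound and in the number of processes. We show that both limitations disappear when membership queries may contain process crashes, which erase the local state, and lost messages. Every deterministic CFM with one initial state is then learnable in time polynomial in its description and in the longest counterexample. Channels may be unbounded, control messages stay hidden, and counterexamples may be ordinary MSCs. The learned machine is no larger than the target. Assuming one-way functions, we also classify all combinations of crashes, loss, duplication, and reordering: polynomial-time learning is possible exactly when crashes are available together with loss or reordering.

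**Index Terms—** Active learning, communicating automata, message sequence charts, fault injection, canonical models.

## I. INTRODUCTION

A distributed protocol is described by a few local automata, but it is observed through global scenarios. Recovering the former from the latter is the task of scenario-based learning. The local automata are usually small. The global state space is huge, and with unbounded channels it is infinite. One would therefore like a learner whose effort depends only on the local automata.

Bollig, Katoen, Kern, and Leucker [3] learn CFMs from MSCs by adapting Angluin's algorithm [1]. They infer a finite automaton for the linearizations and then distribute it over the processes. For a deterministic target A with channel bound B, their bound on the number of equivalence queries is

$$(|A|\cdot|Msg|+1)^{B|Proc|^2+|Proc|},$$

where |A| counts the local states [3, Theorem 5]. The distribution step is not included in their running time.

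Two obstacles stand in the way of a direct approach. First, an MSC language does not determine how the work is divided among the processes, so there is no canonical machine to aim for. Muscholl and Walukiewicz [13] identify this as a main difficulty in learning distributed systems. Second, a process can be examined only on the inputs that its partners produce.

We overcome both by admitting faults in membership queries. A crash sends a process back to its initial state, while the messages it has sent remain in the channels. By scheduling crashes and losses, the learner can make a state from one execution meet a message from another. This gives the following results for deterministic CFMs with one initial state.

(i) With crashes and either loss or reordering, all such CFMs are learnable in polynomial time, with linearly many equivalence queries. The number of processes, the architecture, and the channel contents are unrestricted (Theorem 1).

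(ii) Behaviour under these faults determines a unique minimal CFM (Theorem 2).

(iii) With crashes and loss, the method extends to explicitly listed global final states. It then covers implementations of all regular MSC languages (Theorem 3).

(iv) If one-way functions exist, no other combination of the four faults permits polynomial-time learning. Protecting one of two processes from crashes already prevents it. Over FIFO channels, some queries must contain linearly many crashes (Theorem 4).

Our teacher is stronger than the one in [3]. It must know how the target behaves under faults, which the MSC language alone does not determine. A black-box implementation in a test harness that controls scheduling, restarts, and delivery can answer such membership queries. The learner never sees a state or a control message, never forges a message, and receives one bit per membership query. By (iv), some strengthening of the teacher is unavoidable if one-way functions exist.

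*Organization of this paper.* Section II defines scenarios, machines, and queries. Section III shows how faults allow executions to be combined. Section IV presents the learner and the canonical machine. Section V proves the lower bounds. Related work and an epilogue follow.

## II. MSCS, FAULTS, AND COMMUNICATING AUTOMATA

Let Proc be a set of k ≥ 2 processes and Msg a finite set of messages. Both are part of the learner's input. A *message type* is a triple c = (p,q,a) with distinct p,q ∈ Proc and a ∈ Msg. It belongs to the channel (p,q), and it gives rise to the action !(p,q,a) of p and the action ?(q,p,a) of q.

### A. Scenarios

**Definition 1 (Scenario).** A *scenario* X consists of:

- for each process, a finite sequence of events, each labelled by an action of that process or by the crash symbol †;
- a map src taking every event labelled ?(q,p,a) to an event labelled !(p,q,a);
- a set of *stopped* processes, each of which ends with a crash.

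The process lines together with the *arrows* (src(e),e) must form an acyclic graph.

We write |X| for the number of events. A *life* is a maximal nonempty crash-free interval of a process line. A process restarts after every crash, except after its last one if it is stopped.

A message that reaches a crashed process is discarded. To express this, a *delivery* of X consists of the arrows of X and, optionally, one further arrow from each unmatched send to a crash of its addressee. The graph must remain acyclic.

**Definition 2 (Fault model).** A *fault model* is a set Φ ⊆ {crash, loss, dup, reorder}. A scenario is a *Φ-scenario* if it has a delivery such that:

- if crash ∉ Φ, there is no crash;
- if loss ∉ Φ, every send starts at least one arrow;
- if dup ∉ Φ, every send starts at most one arrow;
- if reorder ∉ Φ, no two arrows of one channel cross.

Here (s,e) and (s′,e′) *cross* if s is strictly before s′ and e′ is strictly before e. We call Φ *revealing* if it contains crash and at least one of loss and reorder.

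The ∅-scenarios are exactly the MSCs of [3].

### B. Communicating Finite-State Machines

**Definition 3 (Deterministic CFM).** A *deterministic CFM* A has, for each process p, a finite set S_p of states, an initial state ι_p, and a set F_p ⊆ S_p of final states. For each type c = (p,q,a), it has a finite set Λ_c of *control messages* and partial functions

$$\mathit{send}_c:S_p\rightharpoonup S_p\times\Lambda_c,\qquad \mathit{receive}_c:S_q\times\Lambda_c\rightharpoonup S_q.$$

Its *size* is n = Σ_p |S_p| + Σ_c |Λ_c|.

These are the deterministic CFMs of [3] that have one global initial state. Once unused control messages are deleted, n is at most (1 + k|Msg|) times the number of local states.

The machine executes a scenario in causal order. Process p starts in ι_p and returns there at each crash. A send applies *send_c* and emits a control message. A receive e applies *receive_c* to the control message emitted at src(e). The scenario is *accepted* if all these applications are defined and every process that is not stopped ends in a final state.

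The accepted MSCs form the usual language L(A). The machine is *weak* if |Λ_c| ≤ 1 for all c. It is *deadlock-free* if every execution over reliable FIFO channels extends to an accepting one. It is *universally bounded* if one number bounds the channel contents in all linearizations of all accepted MSCs.

### C. Queries

Fix a target A, a fault model Φ, and a set K of scenarios.

- A *membership query* presents a Φ-scenario and is told whether A accepts it.
- An *equivalence query* presents a hypothesis H. It is told either that H and A agree on K, or it is given a scenario of K on which they differ.

The learner need not know K. The main case is that K consists of all MSCs.

Let m ≥ 1 bound the number of events in the counterexamples. A learner runs in *polynomial time* if, at every moment, the time it has spent is polynomial in n, k, |Msg|, and the size of the longest counterexample so far.

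## III. COMBINING EXECUTIONS

Throughout this section and the next, Φ is revealing. We first describe the computation of a deterministic CFM by terms. We then show that every term can be tested by Φ-scenarios.

### A. Views

The *sorts* are the processes and the message types. Terms are built from a constant init_p of sort p for each process, and from the following symbols for each c = (p,q,a):

$$\mathsf{snd}_c:p\to p,\qquad \mathsf{out}_c:p\to c,\qquad \mathsf{rcv}_c:q\times c\to q.$$

A deterministic CFM evaluates init_p to ι_p. It interprets snd_c and out_c as the two components of *send_c*, and rcv_c as *receive_c*. A term is undefined, with value ⊥, if any application in it is undefined. Thus snd_c(t) is defined exactly when out_c(t) is.

For a term t of process sort, its *observation* obs(t) is ⊥ if t is undefined, 1 if its value is final, and 0 otherwise.

Let e be a send or receive event of type c in a scenario. Write v⁻(e) for v(e′), where e′ is the previous event of the same life. If there is no such event, v⁻(e) is the constant of the process. Define

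- v(e) = snd_c(v⁻(e)) and μ(e) = out_c(v⁻(e)) if e is a send;
- v(e) = rcv_c(v⁻(e), μ(src(e))) if e is a receive.

These terms and the constants are the *views* of the scenario. The *last view* of p is v(e) if p ends with a send or receive e, and init_p otherwise. By induction along the causal order,

> (1) a scenario is accepted if and only if all its views are defined and the last view of every process that is not stopped has observation 1.

A view can be exponentially large as a tree. We always represent it by its scenario and event, and never expand it.

### B. Stacks

Executions cannot simply be overlaid. A life that waits for the answer to its own message forces that message through the channel, and this flushes whatever was stored ahead of it. We therefore use scenarios in which no life waits for a consequence of its own actions. The underlying replay idea is due to Fekete et al. [6] and to Varghese and Jayaram [17].

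**Definition 4 (Stack).** A *stack* is a scenario without stopped processes whose events have levels in ℕ, such that:

1. levels do not increase along a process line;
2. each arrow goes from a level i+1 to level i;
3. on each process, the block of events of a positive level is empty or ends with a crash;
4. level 0 contains no crash and lies on a single process;
5. src is injective unless dup ∈ Φ, and no two arrows of one channel cross unless reorder ∈ Φ.

Conditions 1 and 2 already imply acyclicity. They also imply that arrows ending at different levels do not cross.

A stack *realizes* a term t if the following two conditions hold.

- If t has sort p, then level 0 lies on p and t is the last view of p. If t has a message sort, then level 0 ends with a send e such that μ(e) = t.
- Every view v(e) of the stack is a subterm of t, or equals snd_c(t′) for a subterm out_c(t′) of t.

Hence all views of the stack are defined exactly when t is defined. The empty stack realizes init_p.

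**Lemma 1.** *The following realizations can be computed in polynomial time.*

a) *From a realization of t with x events, realizations of snd_c(t) and out_c(t) with x+1 events.*

b) *From realizations of t and u with x and y events, a realization of rcv_c(t,u) with x+y+2 events.*

c) *For each view of a Φ-scenario X, a realization with at most 2|X|² events.*

*Proof:* a) Append the send to level 0.

b) Let Y and Z realize t and u. Let s be the last event of level 0 of Z. This send is unmatched, by condition 2.

Append a crash after s, and raise all levels of Z by one. On each process and each level, place the block of Z after the block of Y. Finally, append to level 0 a receive with source s.

Conditions 1–4 hold. By condition 3, no two lives have been joined, so all old views are unchanged. The new receive has view rcv_c(t,u). The subterm condition and injectivity of src are preserved.

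It remains to check that no crossing was created. Consider arrows of one channel that end at the same level. Those of Y precede those of Z at both ends. At level 0 there are only arrows of Y and the new arrow, which follows them at both ends. So condition 5 holds.

c) Consider the view v(e) or μ(e). In this proof, a *path* follows arrows and successor edges within lives. Let E be the set of events that have a path to e, including e. Let d(g) be the largest number of arrows on a path ending in g, and put d = d(e) < |X|.

For 1 ≤ i ≤ d, the set

$$E_i=\{g\in E: d(g)\le d-i\}$$

meets each life in a prefix. Level i consists of copies of the nonempty such prefixes, in their original order, each followed by a crash. Level 0 is a copy of the life of e up to e.

Suppose a receive g is copied at level i ≥ 0. Then src(g) ∈ E and d(src(g)) ≤ d−i−1. Hence src(g) has a copy at level i+1, and we take that copy as the source.

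The arrows between two adjacent levels are copies of distinct arrows of X, in the same order. Condition 5 is therefore inherited from X. By induction, each copy has the same view as its original. The subterm condition follows by walking backwards from e along the paths that define E. The number of events is at most |X| + 2d|X| ≤ 2|X|². ∎

**Example 1.** Let p perform !a ?b !a, and let q perform ?a !b. The last view of p is realized as follows.

| | level 2 | level 1 | level 0 |
|---|---|---|---|
| p | !a † | !a † | !a ?b !a |
| q | | ?a !b † | |

The last life of p sees a request followed by an answer. That answer was in fact triggered by an earlier life.

**Lemma 2.** *From a realization of a term t of process sort, one can construct two Φ-scenarios whose verdicts determine obs(t). They have at most k+1 additional events and do not depend on the target.*

*Proof:* Let t have sort p. Insert a crash on p just before level 0. Append a crash to every other process and stop it. By (1), this scenario is accepted exactly when obs(t) = 1.

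For the second scenario, also append a crash to p and stop p. It is accepted exactly when t is defined.

If loss ∈ Φ, both are Φ-scenarios by condition 5. Otherwise reorder ∈ Φ, and we must discard the unmatched sends. Those addressed to q ≠ p are discarded at the last crash of q. Those addressed to p have positive level, and are discarded at the crash inserted before level 0. This delivery is acyclic: schedule the positive levels in decreasing order, then the inserted crash, then level 0, and then the appended crashes. ∎

By Lemma 1a) and b), every term has a realization. Part c) will keep the realizations used by the learner small.

## IV. LEARNING COMMUNICATING FINITE-STATE MACHINES

### A. The Algorithm

We adapt the observation tables used for tree automata [5], [15]. As in [11], representatives are taken from counterexamples. We do not close the table, since repeatedly combining representatives could produce exponentially large queries.

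A *test* for sort s is a term of process sort with exactly one hole □, of sort s. For each sort s, the learner keeps a set U_s of terms, the *representatives*, and a set V_s of tests. The *row* of a term t of sort s is

$$\mathit{row}(t)=\big(\mathit{obs}(C[t])\big)_{C\in V_s}.$$

The learner maintains the following invariant.

> (2) The terms in U_s are defined and have pairwise different rows.

If t is defined and has the row of some u ∈ U_s, put rep(t) = u. Otherwise put rep(t) = ⊥. Whether a term out_c(t) is defined can be read from obs(snd_c(t)).

The hypothesis H has states U_p and control messages U_c. The initial state of p is init_p, and a state u is final if obs(u) = 1. Its transitions are

$$\mathit{send}_c(u)=\big(\mathit{rep}(\mathsf{snd}_c(u)),\mathit{rep}(\mathsf{out}_c(u))\big),\qquad \mathit{receive}_c(u,u')=\mathit{rep}(\mathsf{rcv}_c(u,u')).$$

A transition is omitted if its right-hand side contains ⊥.

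Suppose that every defined view of a scenario X has a representative. A view t = f(t₁,t₂) of X is *inconsistent* if its arguments are defined and

$$\mathit{rep}(t)\ne \mathit{rep}\big(f(\mathit{rep}(t_1),\mathit{rep}(t_2))\big).$$

For unary f, the second argument is omitted, here and below.

**Lemma 3.** *Suppose that every defined view of X has a representative.*

a) *If no view of X is inconsistent, then H evaluates every view t of X to rep(t), and H and A agree on X.*

b) *From an inconsistent view, one can compute a defined view t′ of X and a test D with obs(D[t′]) ≠ obs(D[rep(t′)]). The test D extends a test of the table by one symbol at the hole. The other argument of this symbol, if any, is a view of X or a representative.*

*Proof:* a) We use induction on views. The claim holds for the constants. If an argument of t is undefined in A, then by induction it is undefined in H, and both sides are ⊥.

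Otherwise H evaluates the arguments to their representatives. For a receive, the claim is exactly consistency. For a send, both snd_c(t₁) and out_c(t₁) are views, and either both or neither are defined in A. By consistency, H has the corresponding transition exactly when they are defined, and the transition then yields their representatives.

Since □ ∈ V_p, a defined view of sort p has the same observation as its representative. Agreement on X follows from (1).

b) Let t = f(t₁,t₂) be inconsistent. Put u_i = rep(t_i) and w = f(u₁,u₂). Since rep(t) ≠ rep(w), there are two cases.

If t and w are both defined, their rows differ, and some test C of the table separates them. Otherwise exactly one of them is defined. In that case take C = □, after replacing f by snd_c if f = out_c. In both cases,

$$\mathit{obs}(C[f(t_1,t_2)])\ne\mathit{obs}(C[f(u_1,u_2)]).$$

If f is unary, take t′ = t₁ and D = C[f(□)]. Otherwise observe C[f(u₁,t₂)]. If the result differs from the left-hand side, take t′ = t₁ and D = C[f(□,t₂)]. If not, take t′ = t₂ and D = C[f(u₁,□)]. ∎

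Table I gives the algorithm. All observations are made through Lemmas 1 and 2, and their results are stored.

**TABLE I. The learning algorithm**

```
 1  U_p := {init_p}, V_p := {□}  for every process p
 2  U_c := ∅,        V_c := ∅    for every message type c
 3  loop
 4     construct H and ask an equivalence query
 5     if the answer is yes then return H
 6     let X be the counterexample
 7     if some defined view t of X has rep(t) = ⊥
 8        then add t to the representatives of its sort
 9        else find an inconsistent view of X
10             compute t' and D by Lemma 3b)
11             add t' to the representatives and D to the tests
```

**Theorem 1.** *Let Φ be revealing, let K be any set of Φ-scenarios, and let A be a deterministic CFM with one initial state and size n. The algorithm runs in polynomial time and returns a deterministic CFM that agrees with A on K. It asks at most n equivalence queries and*

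$$O\big(n^2(n+k|Msg|+m)\big)$$

*membership queries, each with O(nm²) events. Every hypothesis has at most |S_p| states for each process p and at most |Λ_c| control messages for each type c.*

*Proof:* By Lemma 3a), line 9 always succeeds. Line 8 clearly preserves (2).

Consider line 11. On the old tests, t′ has the same row as rep(t′), so it differs from all other representatives. The new test separates it from rep(t′). Hence (2) is preserved here too.

Terms with the same value in A have the same row. By (2), the representatives of one sort therefore have different values. This proves the size bounds.

There are k representatives at the start, and each counterexample adds one. So there are at most n−k counterexamples and at most n tests. The algorithm terminates, and it returns only after a positive answer.

Every representative is a constant or a view of a counterexample. By Lemma 3b), every test has at most n−k symbols on the path to its hole. All arguments branching off that path are again constants or views of counterexamples. Thus each observed term is assembled from O(n) such views by O(n) symbols. Lemmas 1 and 2 turn it, in polynomial time, into two Φ-scenarios with O(nm²) events.

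Over the whole run, the hypotheses need rows for O(nk|Msg|) terms with a unary top symbol and O(n²) terms with a binary one. Each counterexample contributes O(m) further rows and a constant number of extra observations. A row costs O(n) observations. This gives the bound on membership queries, and the remaining work is polynomial. ∎

An *interrupted execution* is the scenario obtained from an execution over reliable FIFO channels by crashing and stopping all processes at the end. Its pending messages can be discarded at those crashes, so it is a {crash}-scenario.

**Corollary 1.** *In Theorem 1, suppose that K contains all MSCs. Then the result H satisfies L(H) = L(A), and H is weak if A is. If K also contains all interrupted executions, then H is deadlock-free if A is.*

*Proof:* The first two claims follow directly from Theorem 1. For the last, H and A can execute the same action sequences over reliable FIFO channels, and they accept the same ones. Each sequence has at most one run, so these two sets determine deadlock-freedom. ∎

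Intermediate hypotheses need not be deadlock-free.

### B. Canonical Machines

Two CFMs are *isomorphic* if they differ only in the names of the states of each process and of the control messages of each type.

**Theorem 2.** *Let Φ be revealing, and consider deterministic CFMs with one initial state. For each such A there is a machine A_min with the following properties.*

a) *A_min and A agree on all scenarios.*

b) *Any machine B that agrees with A on all Φ-scenarios has, in each sort, at least as many states or control messages as A_min. If all these numbers are equal, B is isomorphic to A_min.*

c) *If K is the set of all Φ-scenarios, the algorithm returns A_min up to isomorphism.*

*Moreover, agreement of two given machines on all Φ-scenarios is decidable in polynomial time.*

*Proof:* Call two defined terms of one sort *equivalent* if no test separates them. Replacing an argument of a symbol by an equivalent one preserves definedness. To see this, use the symbol itself as a test, with snd_c in place of out_c. The replacement also preserves the class of the result, because tests can be composed.

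The classes are therefore the states and control messages of a deterministic CFM A_min, whose final states are the classes with observation 1. It has the same function obs as A. By (1), this proves a).

For b), every term has a realization, so by Lemma 2 the machine B has the same function obs as A. Defined terms with the same value in B are equivalent. Mapping the B-value of a term to its class thus gives, in each sort, a surjection from a subset of the elements of B onto the classes. If the numbers are equal, this is a bijection on all elements. By construction it preserves transitions, their absence, and initial and final states.

For c), the final representatives are pairwise inequivalent. So the result has at most as many elements as A_min in each sort, and b) applies.

Finally, by (1) and Lemma 2, two machines agree on all Φ-scenarios exactly when they have the same function obs. Compute all pairs of values that terms take in the two machines, including ⊥, by closing the pairs of initial states under the symbols. There are polynomially many pairs. It remains to compare observations in each pair of process sort. ∎

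In contrast, agreement on MSCs alone is undecidable, since CFMs can simulate Turing machines [4].

### C. Global Final States

One initial state and local final states do not suffice for all regular MSC languages. With a set F ⊆ ∏_p S_p of global final states, however, every regular MSC language has a deterministic implementation with one initial state [10].

Assume F ≠ ∅. Such a machine accepts a scenario if it can execute all events and some tuple of F agrees with the last states of all processes that are not stopped.

**Theorem 3.** *Suppose that Φ contains crash and loss. Let K be a set of Φ-scenarios without stopped processes, for example the set of all MSCs. Deterministic CFMs with one initial state and a nonempty set F of global final states are learnable with at most n+|F| equivalence queries, in time polynomial in n, |F|, |Msg|, and m.*

*Proof:* For a tuple **t** = (t_p)_p of terms, let obs(**t**) be 1 if their values form a tuple in F, and 0 otherwise.

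To observe **t**, merge realizations of the t_p level by level, in a fixed order, and stop no process. As in Lemma 1b), this changes no view and creates no crossing. Since loss ∈ Φ, the result is a Φ-scenario. Its last views are the t_p, so its verdict is obs(**t**).

Run the algorithm with two changes. Tuples containing one hole are admitted as tests. The hypothesis has a set F′ of final tuples of representatives, initially empty, all of which have observation 1.

Lines 8–11 work as before whenever a defined view lacks a representative or some view is inconsistent. Suppose neither holds for a counterexample X. The induction in Lemma 3a) shows that H evaluates each view to its representative. Since the verdicts differ, both machines execute all of X. Let **t** be the tuple of last views and **u** the tuple of their representatives.

If obs(**t**) = obs(**u**), the verdicts can differ only because this value is 1 and **u** ∉ F′. Add **u** to F′.

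Otherwise replace the components of **t** by those of **u**, one at a time. At some process p the observation changes. This yields a test separating t_p from u_p. Add that test and the representative t_p.

Different tuples in F′ have different values in F. Hence there are at most n−k+|F| counterexamples. Each observed tuple is assembled from O(n+k) = O(n) views and symbols, so all queries have polynomial size. ∎

## V. WEAKER FAULT MODELS

We now show that the faults used above are needed. Our tool is the following result [8], [9]. If one-way functions exist, there is a polynomial-time computable family of functions R_y : {0,1}^κ → {0,1}, with keys y ∈ {0,1}^κ, that is *pseudorandom*. This means that no probabilistic polynomial-time oracle algorithm distinguishes R_y, for random y, from a uniformly random function with nonnegligible advantage.

Using such functions against learners is classical [16], [8]. The work here lies in showing that faults do not expose the intermediate values of the computation.

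**Theorem 4.** *Assume that one-way functions exist, and let K contain all MSCs. There is a constant ε > 0 such that no polynomial-time learner learns the deterministic CFMs with one initial state over Proc = {p,q} and Msg = {0,1} under any one of the following restrictions on membership queries:*

a) *p never crashes, while all other faults are allowed;*

b) *all queries are {crash, dup}-scenarios;*

c) *all queries are {crash, loss, dup}-scenarios with at most εn crashes, where n is the size of the target.*

*This holds even for deadlock-free, universally bounded targets, for randomized learners with success probability 2/3, and for arbitrary hypotheses that can be evaluated in polynomial time.*

### A. The Hard Machines

Write R_y as a straight-line program with bits z₁,…,z_W, where W > κ is polynomial in κ. The first κ bits are the input x. Each later bit is a Boolean function of two earlier bits, and z_W = R_y(x). The key enters through constant gates, so W does not depend on y.

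For h ≥ 0, we define a CFM A_{y,h}. A control message is a pair consisting of a sequence number and a bit. In each life, the r-th send carries number r, and the r-th receive accepts only number r. Visible labels are 0 unless stated otherwise.

Process p runs the following program.

1. *Handshake.* Repeat h times: send the bit 0, then receive a bit.
2. *Input.* Send *block κ*, consisting of freely chosen bits x₁,…,x_κ. Each bit is also the visible label of its message.
3. *Computation.* For j = κ,…,W−1, send *block j+1* as follows. Receive j bits, resending each immediately and remembering the two inputs of gate j+1. Then send the value of that gate.

The very last send of p also shows its bit as its visible label.

Process q receives the messages in order, with either label. It immediately returns each bit, except those of block W. A process is final when it has completed its program.

A state consists of a program counter and at most three bits. The size is therefore at most γ(h+W²), for an absolute constant γ.

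Let M_{x,b} be the MSC of these programs with input x and last label b. It has O(h+W²) events and can be constructed without knowing y. The language of A_{y,h} is {M_{x,R_y(x)} : x ∈ {0,1}^κ}. It is finite, so the machine is universally bounded. Every fault-free execution is a prefix of one of these MSCs, so the machine is deadlock-free.

### B. What Faults Can Reveal

Number the sends of each life consecutively, and likewise the receives. A scenario is *orderly* if:

- each life follows a prefix of its program, with either label allowed for the last send of p's program;
- each receive has the same number as its source;
- each process that is not stopped ends with a life that completes its program.

Orderliness does not depend on y and can be checked in polynomial time. Scenarios that are not orderly are rejected. An orderly scenario is accepted exactly when, in every complete life of p, the last label equals the bit computed there.

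Let e be a receive of p in an orderly scenario. Its source is immediately preceded by a receive e′ of q. Put echo(e) = src(e′). This is a send of p with the same number and bit as e. The life containing echo(e) is the *origin* of e.

An orderly scenario is *coherent* if, in each life of p, all receives after the handshake have the same origin.

**Lemma 4.** *Whether A_{y,h} accepts a coherent scenario can be decided in polynomial time with oracle access to R_y, without knowing y.*

*Proof:* For a life ℓ that receives something after the handshake, write o(ℓ) for the common origin. We claim the following. If ℓ sends all of block j, then o^{j−κ}(ℓ) exists and sends a complete input x, and block j of ℓ carries z₁(x),…,z_j(x).

For j = κ this is immediate. If ℓ sends all of block j+1, it has received the echo of all of block j of o(ℓ). The induction hypothesis applies to o(ℓ). The life ℓ copies these bits and appends z_{j+1}(x), which proves the claim.

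So the last bit of a complete life ℓ is R_y(x), where x can be read from the visible labels of o^{W−κ}(ℓ). One oracle call per complete life decides acceptance. ∎

**Lemma 5.** *An orderly scenario is coherent in each of the following cases:*

a) *p never crashes;*

b) *it is a {crash, dup}-scenario;*

c) *it is a {crash, loss, dup}-scenario with at most h−3 crashes.*

*Proof:* a) Process p has at most one life.

b) Let e and e′ be consecutive receives in a life of either process. Their sources have different numbers and arrows do not cross, so src(e) is strictly before src(e′).

Suppose a send lies strictly between the two sources. As there is no loss, the delivery has an arrow from this send to a receive or a crash. As arrows do not cross, that event lies between e and e′, inclusive. The only receives or crashes in this interval are e and e′, and they have other sources. This is a contradiction.

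Thus src(e′) is the next send after src(e). Its number is greater than 1, so both belong to the same life. Consequently every life receives all its messages from a single life. Applying this first to p and then to q gives coherence.

c) Since arrows do not cross, echo is weakly increasing along the line of p. Let P_r be the set of lives of p that perform an r-th send, and P′_r the set of those that perform an r-th receive. The handshake gives

$$P_2\supseteq P'_2\supseteq P_3\supseteq P'_3\supseteq\dots\supseteq P_h\supseteq P'_h.$$

There are at most h−2 lives of p, but h−1 indices. So P_r = P′_r for some r with 2 ≤ r ≤ h. Fix this r.

Map each life in P′_r to the origin of its r-th receive, which lies in P_r. We show that this map is strictly increasing. Let ℓ precede ℓ′ in P′_r. The (r−1)-th receive of ℓ′ lies between the r-th receives of ℓ and ℓ′. The three echoes are weakly increasing, and the middle one has a different number from the other two. So the outer two are distinct sends with number r, and they lie in different lives.

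A strictly increasing map from a finite linear order to itself is the identity. Hence the r-th receive of each life in P_r echoes that life's own r-th send.

Now let e be a receive of a life ℓ with number greater than r, and let ℓ′ be its origin. Both lives belong to P_r = P′_r. Since e follows the r-th receive of ℓ, the life ℓ′ cannot precede ℓ.

If ℓ′ followed ℓ, then e would precede the r-th receive of ℓ′. So echo(e) would be no later than the r-th send of ℓ′. This is impossible, because echo(e) is a send of ℓ′ with number greater than r. Therefore ℓ′ = ℓ, and the scenario is coherent. ∎

*Proof of Theorem 4:* Take h = W²+3 and ε = 1/(4γ). The target A_{y,h} has size n ≤ 2γh. Since h ≥ 6, we have εn ≤ h/2 ≤ h−3. By Lemma 5, under each of the three restrictions every orderly query is coherent.

Given a learner, we construct a distinguisher with an oracle G : {0,1}^κ → {0,1}. It runs the learner up to its time bound for size 2γh and counterexamples of size |M_{x,b}|. This bound is polynomial in κ.

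A coherent membership query is answered by Lemma 4, with G in place of R_y. All other membership queries are answered negatively.

On an equivalence query H, the distinguisher draws κ independent uniform inputs x. For each, it checks that H accepts M_{x,G(x)} and rejects M_{x,1−G(x)}. If all checks pass, it stops and outputs 1. Otherwise it returns an MSC from a failed check as the counterexample.

The learner's final output is checked in the same way. If no hypothesis passes within the time bound, the distinguisher outputs 0.

If G = R_y, all answers given are valid for A_{y,h}, and a correct hypothesis passes the checks. So the output is 1 with probability at least 2/3.

Now let G be uniformly random. Except with negligible probability, every drawn input is different from all earlier oracle queries. The values of G on these inputs are independent of the hypothesis being checked, so each hypothesis passes with probability at most 2^{−κ}. There are polynomially many hypotheses, so the output is 1 with negligible probability. This contradicts pseudorandomness. ∎

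**Corollary 2.** *Assume that one-way functions exist, and let K be the set of all MSCs. Deterministic CFMs with one initial state are learnable in polynomial time in the fault model Φ if and only if Φ is revealing.*

*Proof:* Theorem 1 gives one direction. A model that is not revealing either lacks crashes or is contained in {crash, dup}. These cases are covered by Theorem 4a) and b). ∎

## VI. RELATED WORK

*Learning distributed models.* The closest work is [3], from which we take the machine model and the use of MSCs as queries. It needs only a fault-free teacher and also treats nondeterministic machines. On the other hand, it is confined to bounded classes and works on the global state space.

Muscholl and Walukiewicz [13] learn sound deterministic negotiations with polynomially many queries. They obtain canonical forms by restricting the model, whereas we obtain them by enlarging the set of observations.

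Labbaf et al. [12] learn interleavings of independent components. Neele and Sammartino [14] learn components that synchronize on visible actions. Fujinami et al. [7] learn networks of Moore machines, given direct query access to each component. None of these settings has asynchronous channels that carry hidden data.

*Tree automata.* Learning a finite algebra by inserting terms into contexts is due to Sakakibara [15] and was developed by Drewes and Högberg [5]. Lemma 3 and the quotient in Theorem 2 adapt standard arguments from that theory. Our contribution is to show that faulty MSCs can answer the required term queries, at polynomial cost, although the views of a counterexample may be exponentially large trees.

*Crash failures.* Fekete, Lynch, Mansour, and Spinelli [6] use repeated crashes and replay to prove that reliable communication is impossible without stable storage. Varghese and Jayaram [17] show that crashes and loss can drive a protocol into arbitrary combinations of individually reachable states and messages. They also characterize the reachable states for reliable links.

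Lemma 1 is a compositional version of their replay technique, with size bounds. Those papers use the technique to defeat protocols. We are not aware of an earlier use for learning, or of an earlier classification of fault models by learnability.

*Hardness.* Angluin and Kharitonov [2] prove cryptographic limits on learning with membership queries for several classes, among them nondeterministic automata and finite unions of deterministic automata. Their results explain our insistence on determinism and on a single initial state. The use of a channel as working memory in Section V goes back to [4].

## VII. EPILOGUE

Under fault-free observation, a deterministic CFM can conceal a pseudorandom function. With crashes and message loss, the same machine can be reconstructed in polynomial time, and its behaviour has a unique minimal implementation. The learner needs no channel bound, global automaton, or separate synthesis step.

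Three questions remain. Our lower bounds use control messages, so the classification for weak CFMs is not settled here. The lower bound on the number of crashes assumes FIFO channels, and we do not know whether reordering allows fewer crashes. Finally, it would be useful to know whether queries substantially shorter than O(nm²) events suffice.
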